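# Choosing the order of a race: optimal bounds for information gain with any number of classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Racing algorithms select a decision tree split by evaluating candidates on data points taken in random order, and they slow down as the number of classes grows. We ask what a race costs when it may choose the class of each point it examines. For $\delta\le\epsilon$, we show that the information gain of a binary split can be determined to within $\epsilon$, with confidence $1-\delta$, from an expected number of evaluations of order $\big(\Sigma/\epsilon^2+\log(1/\epsilon)/\epsilon\big)\log(1/\delta)$, whatever the number of classes. Here $\Sigma$ is the asymptotic variance estimated by the jackknife plus the square of a truncated Lorentz $L^{2,1}$ norm. When classes are numerous, we prove a matching lower bound for every profile of class probabilities with gain at most $1/2$. The resulting race spends an optimal amount on each losing split, up to a constant factor.

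**Keywords:** racing algorithms, information gain, adaptive sampling, Lorentz norm, decision tree induction

## 1 Introduction

Most of the work in growing a decision tree goes into scoring splits that are then discarded. With $M$ candidates and $N$ points at a node, exact scoring takes $MN$ evaluations. A race [11], [3] avoids much of this by dropping a candidate as soon as a confidence interval shows that it is behind. Domingos and Hulten [2] brought racing to decision trees, and empirical Bernstein bounds [12] made the cost of a race depend on variances instead of ranges.

The usual score of a split is its information gain, whose plug-in estimate is not a sample mean. Loh and Nowozin [10] built Bernstein races for such statistics from the jackknife variance. Their finite-sample interval for the entropy grows with the number of classes $K$. Their reported speedups, which lie between 2.2 and 20 for $K=4$, lie between 1.04 and 3.6 for $K=40$. Other treatments of split selection use bounded differences, with a threshold linear in $K$ [16], asymptotic delta-method intervals [17], or anytime-valid tests [1].

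All of these methods take points in random order or in order of arrival. When the data are stored, however, the labels are shared by all candidates. One pass, involving no split evaluations, groups the points by class. The race can then decide, evaluation by evaluation, which class to visit. What does it cost to certify an information gain in the best order, and is the jackknife variance still the quantity that matters?

Several related results are known. Levi et al. [9] showed that choosing which distribution of a collection to sample can remove the size of the collection from the cost of testing. Multilevel Monte Carlo attains cost $O(\epsilon^{-2})$ for smooth nested expectations [4], and for information gains when likelihoods can be computed [5]. Closest to our work, Lee and Valiant [8] found the optimal adaptive cost of estimating the fraction of positive coins in a population whose biases are separated by a known gap. Jamieson et al. [6] studied the search for a biased coin with unknown parameters, with bounds that match up to logarithmic factors. A split comes with no gap: its classes may contribute to the gain at many scales at once.

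In this paper, we determine the cost up to a universal constant, separately for each profile of class probabilities. The number of classes disappears, but the jackknife variance must be supplemented by a Lorentz norm, which can be much larger. The reason is that each scale must be paid for separately. Our lower bound derives this from Doob's maximal inequality, and our algorithm meets it without knowing the profile.

## 2 Preliminaries

Let $Y$ be the label of a random data point, and let $S\in\{0,1\}$ be the side to which a split sends it. The data distribution may be the empirical distribution of a stored data set. Put $\theta_y:=\mathbb P(S=1\mid Y=y)$. We call the law $G$ of $\theta:=\theta_Y$ the *profile* of the split, and write $p:=\mathbb E\theta$.

Let $h$ be the binary entropy in nats and $d(a\|b)$ the binary Kullback–Leibler divergence. The Hellinger metric $H$ is given by
$$H(a,b)^2:=(\sqrt a-\sqrt b)^2+(\sqrt{1-a}-\sqrt{1-b})^2.$$
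The information gain is $I=I(G):=h(p)-\mathbb Eh(\theta)$, and for every $r\in(0,1)$,
$$\mathbb E\,d(\theta\|r)=I+d(p\|r).\tag{1}$$

For fixed $K$, the jackknife variance $V_n^J$ of the plug-in gain satisfies
$$nV_n^J\to V:=\operatorname{Var}\left[\log\frac{\mathbb P(S\mid Y)}{\mathbb P(S)}\right].$$
The asymptotic intervals of [10] thus suggest a cost of order $V\epsilon^{-2}\log(1/\delta)$ for accuracy $\epsilon$.

A *procedure* may draw random labels. It may also name a class $y$ and evaluate the split on a fresh random point of that class, which amounts to flipping a coin of bias $\theta_y$. Its cost $T$ is the number of evaluations. It is *$(\epsilon,\delta)$-correct* if, for every split, it outputs $\hat I$ with $\mathbb P(|\hat I-I|>\epsilon)\le\delta$.

For lower bounds, a split *drawn from $G$* has $K$ equally likely classes and $\theta_1,\dots,\theta_K$ i.i.d. from $G$. Expectations then include this draw. The symbols $\lesssim$ and $\asymp$ hide universal constants, and $c,C$ denote such constants.

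A standard moment-matching argument (cf. [15]) shows that random order can force a cost nearly linear in $K$.

**Proposition 1.** *For each $k\ge1$, there are a profile $G$ and an $\epsilon>0$ with the following property. For large $K$, every $(\epsilon,\frac1{10})$-correct procedure that evaluates i.i.d. points in order of arrival has $\mathbb ET\ge K^{k/(k+1)}/100$ on a split drawn from $G$.*

## 3 Results

Our results are stated in terms of the following quantities. Proofs are given in Section 4.

**Definition 1.** *For a profile $G$, let*
$$\Lambda:=\int_0^{\sqrt{p(1-p)}}\sqrt{\mathbb P\big(H(\theta,p)>t\big)}\,dt,\qquad \Sigma:=V+\Lambda^2,$$
$$B(G,\epsilon):=\frac{\Sigma}{\epsilon^2}+\frac{\log(e/\epsilon)}{\epsilon}.$$

Thus $\Lambda$ is the Lorentz $L^{2,1}$ norm of $\min\{H(\theta,p),\sqrt{p(1-p)}\}$. All three quantities are unchanged if the two sides of the split are swapped.

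**Theorem 1.** *For $\epsilon,\delta\in(0,\frac12]$, there is an $(\epsilon,\delta)$-correct procedure, using no knowledge of $G$ or $K$, such that for every split,*
$$\mathbb ET\lesssim B(G,\epsilon)\log\frac1\delta+\frac{\log^2(e/\epsilon)}{\epsilon}.$$

**Theorem 2.** *There is a universal $\epsilon_0>0$ such that the following holds. Let $I(G)\le\frac12$, $\epsilon\le\epsilon_0$, $\delta\le\frac1{10}$ and $K\ge C\epsilon^{-3}\log(1/\delta)$. On a split drawn from $G$, every $(\epsilon,\delta)$-correct procedure has*
$$\mathbb ET\gtrsim B(G,\epsilon)\log\frac1\delta.$$

*Remark 1.* The procedure in Theorem 2 may be designed for the particular $G$. As $K\to\infty$, the value of $\Sigma$ for the drawn split converges to that of $G$. The two bounds therefore match whenever $\delta\le\epsilon$ or $\Sigma\ge\epsilon\log^2(e/\epsilon)$. The first condition is typical of races, which divide $\delta$ by $MN$. In the remaining range, the bounds differ by at most a factor of order $\log(e/\epsilon)$.

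*Remark 2.* Lemma 1 below gives $I\lesssim\Sigma\lesssim I\log(e/I)$. In particular, for $\delta\le\epsilon$, a split with gain $O(\epsilon)$ costs $O(\epsilon^{-1}\log(1/\epsilon)\log(1/\delta))$, well below the Monte Carlo rate $\epsilon^{-2}$. By Theorem 2, the factor $\log(1/\epsilon)$ is necessary even when every $\theta_y$ equals $\frac12$.

Now consider $M$ splits with profiles $G_i$ and gaps $\Delta_i:=\max_jI(G_j)-I(G_i)$. A race is *$(\epsilon,\delta)$-PAC* if, on every input, it returns a split with gap at most $\epsilon$ with probability at least $1-\delta$. Let $T_i$ count the evaluations of split $i$.

**Corollary 1.** *Let $\epsilon\le\frac12$ and $\delta\le\frac1{10}$.*

*(a) There is an $(\epsilon,\delta)$-PAC race such that, for all $i$ and any number of classes,*
$$\mathbb ET_i\lesssim B\big(G_i,\max\{\Delta_i,\epsilon\}\big)\log\frac M{\epsilon\delta}.$$

*(b) Suppose the splits are drawn independently from $G_1,\dots,G_M$ and $K$ is large enough. Every $(\epsilon,\delta)$-PAC race has $\mathbb ET_i\gtrsim B(G_i,\Delta_i)\log(1/\delta)$ for each $i$ with $I(G_i)\le\frac12$ and $2\epsilon\le\Delta_i\le\epsilon_0$.*

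The two parts match when $\delta\le\epsilon/M$.

## 4 Proofs

### 4.1 Elementary bounds

We use the standard inequalities
$$H(a,b)^2\le d(a\|b)\le\frac{(a-b)^2}{b(1-b)},\qquad H(a,b)^2\le2|a-b|.$$
For the frequency $\hat\theta$ of $m$ flips of bias $\theta$, Chernoff's bound reads
$$\mathbb P\big(d(\hat\theta\|\theta)\ge x\big)\le2e^{-mx}.\tag{2}$$

Let $0<b\le\frac34$ and $\ell_b(a):=1+\log_+(a/b)$. Then $H(a,b)\asymp|\sqrt a-\sqrt b|\asymp|a-b|/\sqrt{a+b}$, and
$$d(a\|b)\asymp H(a,b)^2\ell_b(a),\qquad a\log^2\frac ab+(1-a)\log^2\frac{1-a}{1-b}\lesssim H(a,b)^2\ell_b(a)^2.\tag{3}$$
Indeed, $x\log x-x+1\asymp(\sqrt x-1)^2(1+\log_+x)$ and $x\log^2x\lesssim(\sqrt x-1)^2(1+\log_+x)^2$. Apply these to $x=a/b$ and to $x=(1-a)/(1-b)\le4$. We also have $\mathbb E\ell_b(\theta)^2\le2+2p/b$.

**Lemma 1.** *Let $0<p\le\frac34$ and $Q:=\mathbb E[H(\theta,p)^2\ell_p(\theta)^2]$. Then $I\lesssim Q$, and*
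$$\Sigma\asymp Q+\Lambda^2\lesssim I\log(e/I)\lesssim p\log^2(e/p).$$

*Proof.* By (3), $I\lesssim Q$ and $V\lesssim Q$. Write $H=H(\theta,p)$ and $\rho(t)=\mathbb P(H>t)$.

On $\{\theta>e^2p\}$, we have $H^2\le2\theta$ and $\log(\theta/p)-I\ge\ell_p(\theta)/3$, so this event contributes at most $18V$ to $Q$. On its complement, $\ell_p\le3$ and $H^2\lesssim p(1-p)$. Since $t\sqrt{\rho(t)}\le\Lambda$ for $t\le\sqrt{p(1-p)}$, the complement contributes at most
$$C\int_0^{\sqrt{p(1-p)}}t\rho(t)\,dt\le C\Lambda^2.$$
Hence $\Sigma\asymp Q+\Lambda^2$.

Next, $Q\lesssim I\log(e/p)$ by (3), and $I\le p\log(e/p)\le2\sqrt p$. This gives $Q\lesssim I\log(e/I)\lesssim p\log^2(e/p)$. Finally, $\int t\rho(t)\,dt\le I$, so Cauchy–Schwarz on $[\sqrt I,1]$ gives $\Lambda\le\sqrt I+\sqrt{I\log(1/I)}$. ∎

### 4.2 Proof of Theorem 1

We split the gain into scales, estimate each scale without bias, and use pilot runs to divide the budget among the scales. By rescaling, it suffices to take $\epsilon\le\frac1{100}$ and to obtain error $C\epsilon$ with probability $1-C\delta$. Put $\lambda:=\log(e/\epsilon)$.

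**A reference point.** Evaluate the split on $\lceil\epsilon^{-1}\log(2\epsilon^{-2}\delta^{-2})\rceil$ random points. Name the sides so that the observed frequency $\hat p$ is at most $\frac12$, and set $r:=\max\{\hat p,\epsilon\}$. By (2), $H(\hat p,p)^2\le\epsilon$ except with probability $\epsilon^2\delta^2$. We assume this event until the last paragraph of the proof. It implies
$$p\le\tfrac34,\qquad p\le4r,\qquad H(p,r)\le3\sqrt\epsilon,\qquad d(p\|r)\lesssim\epsilon.\tag{4}$$
By (1), it suffices to estimate $F:=\mathbb E\,d(\theta\|r)$.

In this subsection, $H:=H(\theta,r)$, $\ell:=\ell_r(\theta)$ and $D:=\mathbb EH^2$. Note that $D\le F\lesssim\Sigma+\epsilon$ and $D\le10r$. We will also use $\theta\le2r+2H^2$ and $H^2\le2(\theta+r)$.

**One class.** The next lemma combines Zhang's entropy estimator [18] with the waiting-time idea of Montgomery-Smith and Schürmann [13].

**Lemma 2.** *For each $m\ge2$, there is an estimator $\hat d_m$, using at most $2m$ flips of a coin of bias $\theta$ on average, such that*
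$$\mathbb E\hat d_m=d(\theta\|r),\qquad \mathbb E\hat d_m^2\lesssim(H^2+1/m)^2\ell^2.$$

*Proof.* Flip $m$ times, let $N_s$ count the outcome $s$, and put $\hat\theta=N_1/m$. If $N_s=1$, continue until $s$ reappears, and let $W_s$ be the number of failures on the way. Otherwise put $W_s=0$. With $a_k:=\sum_{v=1}^k1/v$, define
$$\hat h:=\sum_{s:N_s\ge1}\frac{N_s}m\big(a_{m-1+W_s}-a_{N_s-1}\big),\qquad \hat d_m:=-\hat h-\hat\theta\log r-(1-\hat\theta)\log(1-r).$$

Consider an outcome of probability $q>0$. Its continuation costs $m(1-q)^{m-1}$ flips on average, and these costs sum to at most $m$. Weighting by $N_s/(mq)$ turns $N_s-1$ into $N'\sim\mathrm{Bin}(m-1,q)$. From $a_k=\int_0^1\frac{1-x^k}{1-x}dx$ we get
$$\mathbb E[a_{m-1}-a_{N'}]=\sum_{v=1}^{m-1}\frac{(1-q)^v}v.$$
The continuation occurs when $N'=0$, and adds $(1-q)^{m-1}\sum_{w\ge1}(1-q)^w/(m-1+w)$. The total is $-\log q$. Thus $\mathbb E\hat h=h(\theta)$, and $\hat d_m$ is unbiased.

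For the second moment, note that $0\le a_{m-1}-a_{N_s-1}-\log(m/N_s)\le1/N_s$. Also, $a_{m-1+W_s}-a_{m-1}\le\log2+\log(1+W_s/m)$, and for integers $w\ge1$,
$$\mathbb P(W_s\ge w)=mq(1-q)^{m-1+w}\le\frac m{m+w}.$$
Hence $\|\hat h-h(\hat\theta)\|_2\lesssim1/m$. Now $\hat d_m$ is the sum of three terms: $h(\hat\theta)-\hat h$, the divergence $d(\hat\theta\|\theta)$, and the average over the first $m$ flips of the log-likelihood ratio of $\theta$ to $r$. The second has $L^2$ norm $O(1/m)$ by (2). By (3), the third has mean $O(H^2\ell)$ and variance $O(H^2\ell^2/m)$. ∎

**Gates.** Fix a *depth* $J\ge1$, and let $m_0:=\lceil1/r\rceil$, $m_j:=4^jm_0$ and $t_j:=m_j^{-1/2}$. As in [8], we abandon unpromising coins early.

For $0\le j\le J$, *gate $j$* has rounds $i=1,\dots,J-j$. Round $i$ makes $4im_j$ fresh flips. If their frequency satisfies $H(\hat\theta,r)\le2t_j$, the gate closes at once. If no round closes it, the gate opens. Let $\alpha_j=\alpha_j(\theta)$ be the probability of opening, so that $\alpha_J=1$.

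By (2), a round is passed with probability at most $2e^{-4}<\frac1{16}$ if $H\le t_j$. If $H\ge4t_j$, round $i$ is failed with probability at most $2e^{-im_jH^2}$. Therefore
$$\alpha_j\le\mathbb I\{H>t_j\}+16^{j-J},\qquad1-\alpha_j\lesssim e^{-m_jH^2},\tag{5}$$
and gate $j$ uses $O\big(m_j(1+(J-j)^2\mathbb I\{H>t_j\})\big)$ flips on average.

**Trials.** A *trial* draws a random label and flips only the coin of that class. Its ingredients use separate flips. It returns an estimate $\xi_j$ and a variance proxy $\zeta_j$.

- *Level $j\ge1$.* Run gates $0,\dots,j$, and make $m_0$ extra flips. For $i\ge1$, let $A_i$ indicate that gate $i$ opens. Let $A_0$ indicate that gate $0$ opens and the extra flips contain a 1. Return
$$\xi_j:=\hat d_{m_j}A_j\prod_{i<j}(1-A_i),\qquad\zeta_j:=A_j/m_j.$$
- *Level $0$.* Flip once, and return $(0,0)$ on a 0. Otherwise run gate $0$, and let $A$ indicate that it opens. Then flip until a 1 appears, but at most $m_0$ times, and let $U$ count these flips. Return
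$$\xi_0:=\hat d_{m_0}AU,\qquad\zeta_0:=A\log^2(em_0/U).$$

Put $u_0:=1$ and $b_0:=\log(em_0)\lesssim\lambda$. For $j\ge1$, put $u_j:=m_j$ and $b_j:=1$. Let $v_j:=\mathbb E\zeta_j$ and $\Gamma:=\sum_{j=0}^J\sqrt{v_j}$.

**Lemma 3.** *At every depth $J$:*

*(i) $\sum_j\mathbb E\xi_j=F$ and $F\lesssim\sum_jv_j$.*

*(ii) $u_j\mathbb E\xi_j^2\lesssim v_j$ and $u_j\mathbb E\zeta_j^2\le b_j^2v_j$.*

*(iii) $\Gamma^2\lesssim\Sigma+\epsilon+1/m_J$.*

*(iv) A level-$j$ trial costs $O\big(u_j(1+2^{j-J}m_JD)\big)$ on average.*

*Proof.* Let $\psi_0:=(1-(1-\theta)^{m_0})\alpha_0$, and $\psi_j:=\alpha_j$ for $j\ge1$. Since $\theta\,\mathbb E[U\mid\theta]=1-(1-\theta)^{m_0}$, every level satisfies
$$\mathbb E[\xi_j\mid\theta]=d(\theta\|r)\,\psi_j\prod_{i<j}(1-\psi_i).$$
These sum to $d(\theta\|r)$, because $\psi_J=1$.

Let $j\ge1$ and $x:=m_jH^2$. By (5) and $\theta\ge H^2/2-r$, we have $1-\psi_{j-1}\lesssim e^{-x/8}$. Also $\ell\lesssim1+x$. By (3) and Lemma 2, both $m_j\mathbb E[\xi_j\mid\theta]$ and $m_j^2\mathbb E[\xi_j^2\mid\theta]$ are at most $C\alpha_je^{-x/8}(1+x)^4\lesssim\alpha_j$.

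At level $0$, we have $U=\min\{U',m_0\}$, where $U'$ is geometric with parameter $\theta$. Since $\mathbb P(\theta U'\le2)\ge\frac12$ and $\mathbb P(\theta U'\le z)\le z$, it follows that $\mathbb E[\zeta_0\mid\theta]\asymp\theta\alpha_0\ell^2$. Moreover, $\mathbb E[U^2\mid\theta]\lesssim(\theta+r)^{-2}$ and $\mathbb E[\hat d_{m_0}^2\mid\theta]\lesssim(\theta+r)^2\ell^2$. The first two conditional moments of $\xi_0$ are therefore $O(\theta\alpha_0\ell^2)$. Together with $0\le\zeta_j\le b_j^2/u_j$, this proves (i) and (ii).

For (iii), we have $\theta\le6H^2$ when $H>t_0$, and $\theta\le4r$ otherwise. By (4), (5) and Lemma 1,
$$v_0\lesssim\mathbb E[H^2\ell^2]+r16^{-J}\lesssim\Sigma+\epsilon+t_J^2.$$
For $j\ge1$, (5) gives $\sqrt{v_j}\le t_j\sqrt{\mathbb P(H>t_j)}+2^{j-J}t_J$. Furthermore,
$$\sum_{j\ge1}t_j\sqrt{\mathbb P(H>t_j)}\le2\int_0^{\sqrt r}\sqrt{\mathbb P(H>t)}\,dt\le2H(p,r)+4\Lambda.$$
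The last step uses the triangle inequality and $\sqrt r-H(p,r)\le\sqrt p\le2\sqrt{p(1-p)}$.

For (iv), use $\mathbb P(H>t_i)\le m_iD$ and $m_i(J-i)^2\lesssim2^{i-J}m_J$, and sum the costs of the gates $i\le j$. At level $0$, the cost is of order at most
$$1+m_0p+m_0J^2\,\mathbb E[\theta;H>t_0]\lesssim1+m_0J^2D\lesssim1+2^{-J}m_JD.\qquad∎$$

**The procedure.** For $\gamma\ge\epsilon\lambda$, let $J(\gamma)$ be the least $j\ge1$ with $1/m_j\le\gamma$. At this depth, $J\lesssim\lambda$, $m_J\lesssim1/\epsilon$ and $m_JD\lesssim1+D/\gamma$.

A *run* with budgets $c_j\ge1/\epsilon$ performs $\lceil c_j/u_j\rceil$ independent trials at each level $j$, and returns the averages $\bar\xi_j,\bar\zeta_j$. By Lemma 3, a run at depth $J(\gamma)$ satisfies
$$\operatorname{Var}\bar\xi_j\lesssim\frac{v_j}{c_j},\qquad\operatorname{Var}\bar\zeta_j\le\frac{b_j^2v_j}{c_j},\qquad\mathbb E[\text{cost}]\lesssim\sum_jc_j\Big(1+2^{j-J}\frac D\gamma\Big).\tag{6}$$

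The procedure makes independent attempts $a=1,2,\dots$, each with three steps. The last step uses an estimated Neyman allocation [14].

1. Perform a run at depth $J(\epsilon\lambda)$ with all $c_j=\lambda/\epsilon$. Set $\gamma:=\epsilon\lambda+\sum_j\bar\zeta_j$.
2. Perform a run at depth $J(\gamma)$ with all $c_j=\lambda/\epsilon$. Set $w_j:=(\bar\zeta_j+b_j^2\epsilon/\lambda)^{1/2}$ and $w:=\sqrt{\epsilon\lambda}+\sum_jw_j$.
3. Perform $k_a$ runs at depth $J(\gamma)$ with $c_j:=w_jw/\epsilon^2$, where $k_a$ is the least odd integer above $8(a+\log(1/\delta))$. For each run, compute $\hat F:=\sum_j\bar\xi_j$ and $\hat R:=\sum_j\bar\zeta_j/c_j$. If the median of the $\hat R$ is at most $768\epsilon^2$, output the median of the $\hat F$ and stop.

We need the following fact. If $Z\ge0$ has mean $\mu$ and variance at most $\beta\mu$, then
$$\mathbb E\frac\mu{Z+\beta}\le2+\frac\mu\beta\,\mathbb P(Z<\mu/2)\le6.\tag{7}$$

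*Correctness.* Condition on steps 1 and 2, and let $R:=\sum_jv_j/c_j$. Since $c_j\ge b_j/\epsilon$, (6) gives $\operatorname{Var}\hat F\lesssim R$ and $\operatorname{Var}\hat R\le\epsilon^2R$. By Chebyshev's inequality and (7), each run satisfies
$$|\hat F-F|\le C\sqrt R\quad\text{and}\quad R\le48(\hat R+\epsilon^2)$$
with probability at least $\frac34$. The medians satisfy both bounds except with probability $e^{-k_a/8}\le\delta e^{-a}$. Summing over $a$, the output is within $C\epsilon$ of $F$ except with probability $\delta$.

*Termination.* Given $\gamma$, let $Z:=\sum_jv_j/w_j$. By (7), $\mathbb EZ\le\sqrt6\,\Gamma$. Cauchy–Schwarz gives $\Gamma^2\le Zw$, so
$$R=\epsilon^2Z/w\le\epsilon^2(Z/\Gamma)^2.$$
Thus $R\le96\epsilon^2$ with probability at least $\frac34$. The median of the $\hat R$ is at most twice their average, so it exceeds $8R$ with probability at most $\frac14$. Each attempt therefore stops with probability at least $\frac12$.

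*Cost.* By (6), steps 1 and 2 cost $O(\lambda^2/\epsilon+D/\epsilon^2)$. In step 1, the sum $\sum_j\bar\zeta_j$ has variance at most $C\epsilon\lambda$ times its mean. By Lemma 3, that mean lies between $cD$ and $C(\Sigma+\epsilon\lambda)$. Hence $\mathbb E\gamma\lesssim\Sigma+\epsilon\lambda$, and $\mathbb E[D/\gamma]\lesssim1$ by (7).

Since $\sum_jb_j\lesssim\lambda$, Minkowski's inequality gives $\mathbb E[w^2\mid\gamma]\lesssim\Gamma^2+\epsilon\lambda\lesssim\Sigma+\gamma$. As $\sum_jc_j\le w^2/\epsilon^2$, a run in step 3 has expected cost of order at most
$$\epsilon^{-2}\,\mathbb E\big[(\Sigma+\gamma)(1+D/\gamma)\big]\lesssim\frac{\Sigma+\epsilon\lambda}{\epsilon^2}=B(G,\epsilon).$$
Attempt $a$ is reached with probability at most $2^{1-a}$, and summing over $a$ gives the stated bound.

Finally, we halt with an arbitrary output if the attempts use more than $\epsilon^{-2}\delta^{-2}$ evaluations. Under (4), their expected cost is $O(\epsilon^{-2}\delta^{-1})$, so this happens with probability $O(\delta)$. The event that (4) fails now adds only $O(1)$ to $\mathbb ET$. ∎

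### 4.3 Proof of Theorem 2

Let $P_\theta$ be the law of the flips of a coin of bias $\theta$, and let $P_G:=\int P_\theta\,dG$. A superscript $\tau$ restricts a law to the flips up to a stopping time $\tau$. We call $G'$ *$\kappa$-close* to $G$ if
$$\mathrm{KL}(P_G^\tau\|P_{G'}^\tau)\le\kappa\,\mathbb E_G\tau\quad\text{for every bounded stopping time }\tau.$$
The next lemma combines the usual change of measure [7] with a reduction to a single coin of the kind used in [8].

**Lemma 4.** *Let $G'$ be $\kappa$-close to $G$, and let $\delta\le\frac1{10}$. Suppose an event determined by a procedure's output has probability at least $1-2\delta$ on a split drawn from $G$, and at most $2\delta$ on a split drawn from $G'$. Then $\kappa\,\mathbb E_GT\gtrsim\log(1/\delta)$.*

*Proof.* Stop the procedure after at most $n$ evaluations. The log-likelihood ratio of the transcript is a sum over classes. Given the internal randomness and the flip sequences of all other classes, the number $\tau_y$ of flips of class $y$ is a bounded stopping time for its own sequence. The term of class $y$ thus has mean at most $\kappa\mathbb E_G\tau_y$. Summing over $y$, applying data processing and letting $n\to\infty$ gives $\kappa\mathbb E_GT\ge d(1-2\delta\|2\delta)$. ∎

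The main work is to construct the alternative profile.

**Lemma 5.** *Let $I(G)\le\frac12$, and let $\kappa$ be at most a small universal constant. There is a profile $G'$ that is $C\kappa$-close to $G$ and satisfies*
$$I(G')-I(G)\gtrsim\sqrt{\kappa\Sigma}+\kappa\log(1/\kappa).$$

*Proof.* Assume $p\le\frac12$. Let $\omega\ge0$ be the supremum of $I(G')-I$ over $C\kappa$-close profiles, where $C$ is large enough to cover the constructions below. Since $\kappa$ is small, it suffices to show that both terms on the right are $O(\omega+\kappa)$.

**Step 1: pure classes.** Take $G'=(1-\kappa)G+\kappa\delta_1$, whose mean is $p'=p+\kappa(1-p)$. It is $2\kappa$-close, since $P_{G'}\ge(1-\kappa)P_G$. Also,
$$I(G')-I\ge h(p')-h(p)\ge(p'-p)h'(p').$$
Hence
$$\kappa\log\frac1{p+\kappa}\lesssim\omega+\kappa.\tag{8}$$
If $p<\kappa$, then $\Sigma\lesssim\kappa\log^2(1/\kappa)$ by Lemma 1, and we are done.

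From now on $p\ge\kappa$, and we abbreviate $H=H(\theta,p)$, $\ell=\ell_p(\theta)$ and $d=d(\theta\|p)$.

**Step 2: three tools.** First, let $G'$ be $C\kappa$-close with mean $p'$. Taking $\tau=1$ gives $H(p,p')^2\lesssim\kappa$. So $p'\lesssim p$, and $d(p'\|p)\lesssim\kappa$ by (3). Applying (1) to $G'$ gives
$$\int(d-I)\,dG'\lesssim\omega+\kappa.\tag{9}$$

Second, fix a bounded stopping time $\tau$. The *core* $\mathcal C:=\{H^2\le3I\}$ has mass at least $\frac23$. By Markov's inequality, it contains a point $\theta_0$ with $\mathbb E_{\theta_0}\tau\le3\mathbb E_G\tau$. Write $\mathsf H$ for the Hellinger distance between laws. We claim that, for all $a,b$,
$$\mathsf H^2(P_a^\tau,P_b^\tau)\lesssim H(a,b)^2\,\mathbb E_a\tau.$$
If $|a-b|\le\frac12\min\{a,1-a\}$, then $\mathsf H^2\le\mathrm{KL}=d(a\|b)\mathbb E_a\tau$ by Wald's identity, and $d(a\|b)\lesssim H(a,b)^2$. Otherwise, coupling the flips gives $\mathsf H^2\le2|a-b|\mathbb E_a\tau$, and $|a-b|\lesssim H(a,b)^2$. This proves the claim. The triangle inequality through $P_{\theta_0}^\tau$ and the convexity of $\mathsf H^2$ now give
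$$\mathsf H^2(P_\theta^\tau,P_G^\tau)\lesssim(H^2+I)\,\mathbb E_G\tau.\tag{10}$$

Third, let $G'=(G+\nu)/(1+|\nu|)$ for a measure $\nu$ of mass $|\nu|\le1$. Let $L_n(\theta):=dP_\theta^n/dP_G^n$ and $Z:=\int(L_\tau-1)\,d\nu$. In each use below, either $\nu\ll G$ or $G$ charges $(0,1)$, so these ratios exist. The likelihood ratio of $G'$ to $G$ is $1+Z/(1+|\nu|)\ge\frac12$, and $\mathbb E_GZ=0$. Since $z-\log(1+z)\le\min\{z^2,|z|\}$ for $z\ge-\frac12$,
$$\mathrm{KL}(P_G^\tau\|P_{G'}^\tau)\le\mathbb E_G\min\{Z^2,|Z|\}.\tag{11}$$

**Step 3: the variance term.** We show that
$$\sqrt{\kappa Q}\lesssim\omega+\kappa.\tag{12}$$
We may assume that $\eta:=\sqrt{\kappa/Q}$ is at most a small constant, since otherwise (12) is immediate. We use two alternatives.

The first gives more weight to $A:=\{d\ge\frac54I\}$, by taking $d\nu=\eta\ell\,\mathbb I_A\,dG$. As $\int L_\tau\,dG=1$, Cauchy–Schwarz gives
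$$Z^2\le4\eta^2\int\ell^2\big(\sqrt{L_\tau}-1\big)^2dG.$$
By (10), $\mathbb E_GZ^2\lesssim\eta^2Q\,\mathbb E_G\tau=\kappa\mathbb E_G\tau$. So (11) and (9) yield $\eta\,\mathbb E[\ell d;A]\lesssim\omega+\kappa$.

The second moves each $\theta$ in $A':=\{\theta>p,\ d<\frac54I\}$ to $\theta':=\theta+\eta(\theta-p)$. Since $\frac54I\le\frac58<\log2$ and $p\le\frac12$, the set $A'$ is bounded away from $1$ by a universal constant. Hence
$$d(\theta\|\theta')\lesssim\eta^2(\theta-p)^2/\theta\lesssim\eta^2I\lesssim\kappa.$$
This alternative is $C\kappa$-close, by Wald's identity and the convexity of KL. Convexity also gives $d(\theta'\|p)\ge(1+\eta)d$. So (9) yields $\eta\,\mathbb E[d;A']\lesssim\omega+\kappa$.

It remains to show that $\Psi:=\mathbb E[\ell d;A]+\mathbb E[d;A']\gtrsim Q$. Off $A\cup A'$, we have $\theta\le p$ and $d\le\min\{\frac54I,\,2(p-\theta)^2/p\}$, so $d\lesssim(p-\theta)\sqrt{I/p}$. Moreover,
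$$\mathbb E(p-\theta)_+=\mathbb E(\theta-p)_+\le\sqrt{\mathbb E[H^2;\theta>p]\;\mathbb E(\sqrt\theta+\sqrt p)^2}\le2\sqrt{p\Psi}.$$
Thus $I\le\Psi+C\sqrt{I\Psi}$, which gives $I\lesssim\Psi$. Then $Q\asymp\mathbb E[\ell d]\le\Psi+\frac54I\,\mathbb E\ell\lesssim\Psi$, proving (12).

**Step 4: all scales at once.** Let $C_0$ be a large constant, and put $s_j:=2^{-j}\sqrt p$. Let $J\ge0$ be the number of $j\ge1$ with $s_j\ge C_0\sqrt{I+\kappa}$. For $1\le j\le J$, define the shell
$$\mathcal S_j:=\{2^{-j-1}p<|\theta-p|\le2^{-j}p\}.$$
On $\mathcal S_j$, we have $H\asymp s_j$ and $d\ge H^2\ge2I$. Also, $G(\mathcal S_j)\lesssim I/s_j^2$.

Take $\nu=\nu_1+\nu_2$, defined as follows. The measure $\nu_1$ has density $f$ with respect to $G$, where $f:=\sqrt{\kappa/(s_j^2G(\mathcal S_j))}$ on each shell of positive mass and $f:=0$ elsewhere. The measure $\nu_2$ puts mass $\kappa/s_j^2$ at one point of each $\mathcal S_j$. Then
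$$\sum_js_j\nu(\mathcal S_j)\lesssim\frac{\sqrt{\kappa I}+\kappa}{s_J}\lesssim\frac{\sqrt\kappa}{C_0},\tag{13}$$
and hence $|\nu|\le1$. We show that the resulting $G'$ is $C\kappa$-close, assuming $J\ge1$ since otherwise $\nu=0$.

Fix $\tau$, and take $\theta_0$ as in Step 2. Let $W_n$ be the number of ones in the first $n$ flips minus $n\theta_0$. Let $\sigma_j:=\min\{n:|W_n|\ge2^j\}$ and $q_j:=P_{\theta_0}(\sigma_j\le\tau)$. Every $\theta'\in\mathcal C$ satisfies $|\theta'-p|\le6\cdot2^{-J}p/C_0$, so $\theta_0\le2p$. Doob's inequality and Wald's identity give the key estimate
$$\sum_j\frac{q_j}{s_j^2}=\frac1p\sum_j4^jq_j\lesssim\frac1p\,\mathbb E_{\theta_0}\max_{n\le\tau}W_n^2\lesssim\mathbb E_{\theta_0}\tau\lesssim\mathbb E_G\tau.\tag{14}$$

Next we show that scale $j$ cannot be recognized before time $\sigma_j$. For $\theta\in\mathcal S_j$ and $\theta'\in\mathcal C$, let $\mu$ be the log odds ratio of $\theta$ to $\theta'$. Then
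$$\log\frac{dP_\theta^n}{dP_{\theta'}^n}=\mu W_n+n\big[\mu(\theta_0-\theta')-d(\theta'\|\theta)\big].$$
For $C_0\ge24$, we have $|\mu|\lesssim2^{-j}$ and $d(\theta'\|\theta)\gtrsim4^{-j}p$, with constants independent of $C_0$. The bracket is therefore negative when $C_0$ is large, and the ratio is bounded by a constant for $n\le\sigma_j$. Averaging over $\theta'\in\mathcal C$, and separately taking $\theta'=\theta_0$, we obtain
$$L_n(\theta)\lesssim1\ \text{ for }n\le\sigma_j,\qquad P_\theta(\sigma_j\le\tau)\lesssim q_j.\tag{15}$$

Write $\sigma=\sigma_j$ on $\mathcal S_j$, and decompose $Z=Z_0+Z_1+Z_2$, where
$$Z_0:=\int(L_{\tau\wedge\sigma}-1)\,d\nu,\qquad Z_i:=\int(L_\tau-L_\sigma)\,\mathbb I\{\sigma\le\tau\}\,d\nu_i\quad(i=1,2).$$
By (15), and by (10) applied to $\tau\wedge\sigma_j$, we have $\|L_{\tau\wedge\sigma}-1\|_2\lesssim s_j\sqrt{\mathbb E_G\tau}$ on $\mathcal S_j$. Minkowski's inequality and (13) then give $\mathbb E_GZ_0^2\lesssim\kappa\mathbb E_G\tau$.

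For $Z_1$, apply Jensen's inequality to its two parts, with the probability measures $L_\tau\,dG$ and $dG$ respectively. Using $L_\sigma^2\lesssim L_\sigma$, we get
$$\mathbb E_GZ_1^2\lesssim\int f^2P_\theta(\sigma\le\tau)\,dG\lesssim\kappa\sum_j\frac{q_j}{s_j^2}.$$
For $Z_2$, we have
$$\mathbb E_G|Z_2|\le2\int P_\theta(\sigma\le\tau)\,d\nu_2\lesssim\kappa\sum_j\frac{q_j}{s_j^2}.$$
Since $\min\{Z^2,|Z|\}\le4(Z_0+Z_1)^2+2|Z_2|$, inequalities (11) and (14) show that $G'$ is $C\kappa$-close. Now (9) gives
$$\sqrt\kappa\sum_{j=1}^Js_j\sqrt{G(\mathcal S_j)}+\kappa J\lesssim\omega+\kappa.\tag{16}$$

**Step 5: conclusion.** We bound $\Lambda$ by subadditivity of the square root, splitting $[0,1]$ into three kinds of pieces:

- Each shell contributes $O\big(s_j\sqrt{G(\mathcal S_j)}\big)$.
- The set $\{|\theta-p|>p/2\}$ has mass $O(I/p)$, and contributes $O(\sqrt I)$.
- The set $\{|\theta-p|\le2^{-J-1}p\}$ contributes $O(s_{J+1})=O(\sqrt{I+\kappa})$.

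Since $I\lesssim Q$, inequalities (12) and (16) give $\sqrt\kappa\Lambda\lesssim\omega+\kappa$. Hence $\sqrt{\kappa\Sigma}\lesssim\omega+\kappa$ by Lemma 1. Finally,
$$\log\frac1\kappa=\log\frac1p+\log\frac p{I+\kappa}+\log\Big(1+\frac I\kappa\Big)\le\log\frac1p+C(J+1)+\sqrt{\frac I\kappa}.$$
By (8), (16) and (12), $\kappa\log(1/\kappa)\lesssim\omega+\kappa$. ∎

To prove Theorem 2, apply Lemma 5 with $\kappa=C'/B(G,\epsilon)$, where $C'$ is a large constant. For $\epsilon_0$ small, we have $\kappa\le\epsilon$. Whichever term of $B$ is larger, the corresponding term in Lemma 5 gives $I(G')\ge I(G)+3\epsilon$.

By Hoeffding's inequality and the bound $|h(a)-h(b)|\lesssim|a-b|^{2/3}$, the condition on $K$ ensures that a split drawn from either profile has gain within $\epsilon/4$ of that profile's gain, except with probability $\delta$. Lemma 4, applied to the event $\{\hat I\le I(G)+\frac32\epsilon\}$, completes the proof. ∎

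### 4.4 Proof of Corollary 1

For (a), use successive elimination [3] with rounds $k=1,\dots,k^*$, where $k^*:=\lceil\log_2(2/\epsilon)\rceil$. In round $k$, apply Theorem 1 afresh to each surviving split, with accuracy $2^{-k}$ and failure probability $\delta':=\delta\epsilon^2/(Mk^*)$. Discard the splits whose estimates trail the leader by more than $2^{1-k}$. At the end, return the leader.

Except with probability $\delta\epsilon^2$, all estimates are accurate. A best split then survives, the output has gap at most $\epsilon$, and split $i$ is gone after any round with $2^{2-k}<\Delta_i$. Given that it is performed, round $k$ costs $O(B(G_i,2^{-k})\log(1/\delta'))$ evaluations of split $i$ on average. These bounds grow geometrically, so the rounds with $2^{3-k}\ge\Delta_i$ cost the stated amount. Split $i$ reaches a later round with probability at most $\delta\epsilon^2$, so those rounds add only $O(\log(1/\delta'))$.

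For (b), use Lemma 5 as above to replace $G_i$ by a $C/B(G_i,\Delta_i)$-close profile whose gain is larger by at least $3\Delta_i$. For large $K$, the race returns $i$ with probability at most $2\delta$ before the replacement, and at least $1-2\delta$ after it. Apply Lemma 4, treating the other splits as internal randomness. ∎

### 4.5 Proof of Proposition 1

Since $h$ is not a polynomial, one of its divided differences of order $k+1$ is nonzero. Normalizing the positive and negative parts of the corresponding signed measure gives profiles $G,G'$ with the same first $k$ moments and different gains. Take $\epsilon<|I(G)-I(G')|/4$ and $n:=K^{k/(k+1)}/10$.

The first $\lfloor n\rfloor$ points under $G$ and $G'$ can be coupled to agree unless some class occurs $k+1$ times. This has probability at most $n^{k+1}/K^k\le\frac1{100}$. Suppose that $\mathbb E_GT<n/10$. Then the event $\{T\le n,\ |\hat I-I(G)|\le2\epsilon\}$ has probability at least $0.8-o(1)$ under $G$ and at most $0.1+o(1)$ under $G'$, a contradiction. ∎

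## 5 Examples

We have not run simulations. Instead, we compare $V$ and $\Lambda^2$ on four families of profiles, for which the orders in Table 1 follow directly from Definition 1.

- *One scale.* A fraction $\rho$ of the classes have $\theta=\frac12\pm\beta$, with equally likely signs and $\beta\le\frac14$. The rest have $\theta=\frac12$.
- *Pure classes.* A fraction $p\le\frac1{10}$ have $\theta=1$, and the rest have $\theta=0$.
- *Many scales.* For $2\le j\le J$, each of the values $\frac12\pm2^{-j}$ has mass $4^{j-J-1}$. The remaining mass is at $\frac12$.
- *Absent classes.* A fraction $p\le\frac1{10}$ have $\theta=0$, and the rest have $\theta=p/(1-p)$.

| Profile | $I$ | $V$ | $\Lambda^2$ |
|---|---|---|---|
| One scale | $\rho\beta^2$ | $\rho\beta^2$ | $\rho\beta^2$ |
| Pure classes | $p\log(1/p)$ | $p\log^2(1/p)$ | $p$ |
| Many scales | $J4^{-J}$ | $J4^{-J}$ | $J^24^{-J}$ |
| Absent classes | $p^2$ | $p^3$ | $p^2$ |

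**Table 1.** The gain and the two components of $\Sigma$, up to constant factors.

In the first two rows, the jackknife variance gives the correct leading cost. The second and third rows show that the bound $\Sigma\lesssim I\log(e/I)$ is attained. In the last two rows, $V$ understates $\Sigma$ by factors of order $\log(1/I)$ and $I^{-1/2}$, respectively. By Theorem 2, no order of processing achieves the cost suggested by the jackknife on these profiles when classes are numerous.

## 6 Conclusion

Choosing the class of each examined point removes the number of classes from the cost of racing binary splits. The cost has the two-term form of a Bernstein bound, with $V+\Lambda^2$ in place of the variance and $\log(1/\epsilon)$ in place of the range, and both replacements are necessary. Our constants are large, and a practical version would need tuning. The lower bound does not cover gains above $1/2$ or small numbers of classes, where cheaper procedures may exist. For $\delta>\epsilon$, the logarithmic gap described in Remark 1 also remains open.
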